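# Combining arbitrary finite-order variations with limiting normal cones, outside a countable set of times

Claude

*Autonomous unpublished manuscript*

***Abstract*— We prove a maximum principle for trajectories made of finitely many arcs. Each arc is governed by a control system that is $C^\infty$ in the state and has a compact control set, by a Lipschitz differential inclusion, or by an arbitrary closed relation between its endpoints. The endpoint constraint may be any closed set. A single multiplier satisfies the transversality condition with the limiting normal cone, the extended Euler–Lagrange inclusion on the Lipschitz arcs and, at all but countably many times of the smooth arcs, the inequalities given by all needle variations of finite order. These variations need only be continuous in their parameter, and need only exist along the reference trajectory. The exceptional set cannot be dropped: for a system that is polynomial in the state, two such variations at two different times can be incompatible with the transversality condition, even when Clarke's normal cone is used. The proof of the principle rests on a straightening theorem for sums of continuous paths.**

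## I. Preliminary definitions

Sussmann [1] showed how to obtain one adjoint vector that satisfies nonsmooth conditions on some intervals and high-order conditions on others. His argument is topological, and his transversality condition involves cones of Boltyanskii type. The other main way of proving the maximum principle is to pass to the limit in perturbed problems. It yields the limiting normal cone to an arbitrary closed set, and the Euler–Lagrange inclusion (cf. [10]). But the perturbed minimizers leave the reference trajectory, which is the only place where a high-order variation is known to exist.

The two methods are compared in [2]. They cannot be merged at the level of sets. Bressan [3] found two closed sets that meet at a single point, although a Boltyanskii cone of one is strongly transversal to the Clarke cone of the other. Sussmann [4] deduced that the maximum principle with Clarke's cone fails for certain non-Lipschitz systems.

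There remains the question whether high-order variations of a *smooth* system, of the kind introduced by Krener [5] and studied by Bianchini and Stefani [6], can be used with these normal cones. The published positive results known to us stop at order two [7], ask for variations at nearby points as well [8], or impose hypotheses on the target [9]. We show that, for variations of finite order, the answer is no at individual times (Theorem 7.1) and yes outside a countable set of times (Theorem 6.1).

The obstruction is that a variation may oscillate steeply around its tangent direction. Theorem 2.1 removes the oscillations by playing many variations against each other. Section IV carries this out for flows, which do not commute, and Section V derives an open mapping theorem.

**Normal cones.** We write $B_R$ for the closed ball of radius $R$ centered at $0$, and $I$ for the identity map. Let $S$ be closed and $x\in S$. A covector $p$ is a ***regular normal*** to $S$ at $x$ if $p\cdot(x'-x)\le o(|x'-x|)$ for $x'\in S$. The ***limiting normal cone*** $N_S(x)$ consists of the limits of regular normals at points of $S$ tending to $x$. Its closed convex hull is the ***Clarke normal cone***. The limiting subdifferential is denoted by $\partial$. We use the standard calculus of these objects [11], Ekeland's variational principle, and the next two results.

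**Browder's theorem** [12]. Let $Q\subset\mathbb R^D$ be nonempty, compact and convex, and let $T:[0,1]\times Q\to Q$ be continuous. Then some connected subset of $\{(\lambda,y):T(\lambda,y)=y\}$ meets both $\{0\}\times Q$ and $\{1\}\times Q$.

**The Euler–Lagrange inclusion.** A ***Lipschitz inclusion*** on $[c,d]$ is a law $\dot\xi\in F(t,\xi)$, where $F$ has nonempty closed values, is measurable in $t$, and is $\beta(t)$-Lipschitz in $x$ for the Hausdorff distance, with $\beta\in L^1$. Every limiting normal $(\zeta,p)$ to $\operatorname{Gr}F(t,\cdot)$ then satisfies $|\zeta|\le\beta(t)|p|$.

Suppose a trajectory $\xi$ minimizes a locally Lipschitz function $\chi(\xi(c),\xi(d))$, with no endpoint constraints. By [10, Theorem 7.4.1] there is an absolutely continuous $\pi$ such that $(\pi(c),-\pi(d))\in\partial\chi(\xi(c),\xi(d))$ and, for almost every $t$,

$$\dot\pi\in\operatorname{co}\{\zeta:(\zeta,\pi)\in N_{\operatorname{Gr}F(t,\cdot)}(\xi,\dot\xi)\},\qquad \pi\cdot\dot\xi=\max_{v\in F(t,\xi)}\pi\cdot v. \tag{1}$$

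## II. Straightening sums of paths

**Theorem 2.1.** *For every $D\in\mathbb N$ there is an $N=N(D)$ with the following property. Let $\gamma_1,\dots,\gamma_N:[0,1]\to V$ be continuous paths in a $D$-dimensional normed space, and let $\omega>0$. Then there are an index $j_0$ and continuous functions $t_1,\dots,t_N,\lambda:[0,1]\to[0,1]$ such that $\lambda(0)=0$, $\lambda(1)=1$ and, for all $\theta$,*

$$\Big\|\sum_{j=1}^N\big(\gamma_j(t_j(\theta))-\gamma_j(t_j(0))\big)-\lambda(\theta)\big(\gamma_{j_0}(1)-\gamma_{j_0}(0)\big)\Big\|\le\omega .$$

What matters is that $N$ depends neither on the paths nor on $\omega$. Step 2 below is related to the proof by Banakh, Jabłońska and Jabłoński [13] that a sum of $D$ continua with linearly independent chords has an interior point.

*Proof.* Fix an integer $k\ge2\cdot3^D(3D+4)$. Choose $\nu$ such that, for every norm in dimension $D$, the ball of radius $4$ is covered by $\nu$ sets of diameter at most $1/k$. Put $m=(D+\nu)k$ and $N=2^\nu m$.

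Adjoin $m$ auxiliary paths $\gamma_{N+1},\dots,\gamma_{N+m}$, all equal to one path of diameter at most $\omega/(2m)$ whose image affinely spans $V$. For a closed interval $J\subseteq[0,1]$, let $K_j(J)=\operatorname{co}(\gamma_j(J)-\gamma_j(J))$. We write $h_K$ for the support function of $K$, and $\|\cdot\|_E$ for the norm whose unit ball is $E$.

*Step 1: choice of a norm.* Call a symmetric convex body $E$ ***good*** if, for every covector $p$, at least $m$ indices $j$ admit an interval $J$ with

$$K_j(J)\subseteq E,\qquad h_{K_j(J)}(p)\ge\tfrac12h_E(p).$$

The body $K_{N+1}([0,1])$ is good, and the good bodies are uniformly bounded. Choose a good $E$ whose volume exceeds $(1+2^{-D})^{-1}$ times the supremum of their volumes. We claim that $K_{j_0}([0,1])\subseteq4E$ for some $j_0\le N$.

Otherwise, each $j\le N$ has an interval $J_j$ such that $\gamma_j(J_j)$ has $E$-diameter exactly $4$. Put $K_j=K_j(J_j)$. There is a set $A$ of $m$ indices whose sets $K_j$ meet the same members of the cover of $4E$. Hence $h_{K_j}\ge h_{K_i}-\frac14h_E$ for $i,j\in A$.

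Let $E'$ be the convex hull of $E$ and the $K_j$ with $j\in A$. Then $E'$ is good. Indeed, if $h_{E'}(p)=h_E(p)$, the intervals that served for $E$ still serve. If not, then $h_{E'}(p)=h_{K_i}(p)>h_E(p)$ for some $i\in A$, so $h_{K_j}(p)\ge\frac34h_{E'}(p)$ for all $j\in A$.

But $E'$ contains a vector $x$ with $\|x\|_E=4$. It therefore contains the disjoint sets $E$ and $\frac12(x+E)$, so its volume is at least $(1+2^{-D})\operatorname{vol}E$. This contradiction proves the claim. Put $v=\gamma_{j_0}(1)-\gamma_{j_0}(0)\in4E$.

*Step 2: an almost linear map.* We choose vectors $e_1,\dots,e_D\in E$ and disjoint sets $A_1,\dots,A_D$ of $k$ indices each. Given $e_1,\dots,e_{i-1}$, take a covector $p$ that annihilates them and has $h_E(p)=1$. Since $E$ is good, $m$ of the paths have an oriented subpath of $E$-diameter at most $1$ whose chord $c_j$ satisfies $p\cdot c_j\ge\frac12$. At least $\nu k$ of these indices are still unused. Among them, $k$ have chords within $1/k$ of each other. Let these form $A_i$, and let $e_i$ be one of their chords.

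The $E$-distance from $e_i$ to the span of its predecessors is at least $\frac12$. So the $e_i$ form a basis, in which $|y|_\infty\le3^D\|y\|_E$. We use it to identify $V$ with $\mathbb R^D$.

For $y\in Q=[0,k]^D$, define parameters $t_j(y)$ as follows. As $y_i$ goes from $0$ to $k$, the $k$ subpaths indexed by $A_i$ are traversed one after another, each in unit time. The other parameters stay at $0$. Let

$$G(y)=\sum_{j=1}^{N+m}\big(\gamma_j(t_j(y))-\gamma_j(t_j(0))\big).$$

For each $i$, the completed subpaths contribute at most $k\cdot\frac1k$ to $\|G(y)-y\|_E$, and the incomplete one contributes at most $2$. Thus $\|G(y)-y\|_E\le3D$.

*Step 3: continuation.* Let $y^0$ be the center of $Q$. By the choice of $k$, the map $T(\lambda,y)=y^0+\lambda v+y-G(y)$ sends $[0,1]\times Q$ into $Q$. By Browder's theorem, the relatively open set

$$\{(\lambda,y)\in[0,1]\times Q:\|G(y)-y^0-\lambda v\|<\omega/4\}$$

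has a component that meets both $\lambda=0$ and $\lambda=1$. That component contains a path $(\lambda(\theta),y(\theta))$ from $\lambda=0$ to $\lambda=1$. Along it, $\|G(y(\theta))-G(y(0))-\lambda(\theta)v\|<\omega/2$. Deleting the auxiliary paths changes this by at most $\omega/2$. ■

## III. Flows and variations

A ***smooth system*** on $[c,d]$ is a law $\dot\xi=f(\xi,\eta)$ with the following properties. The control $\eta$ is a measurable function with values in a compact metric space $U$. The map $f$ and its $x$-derivatives of all orders exist and are continuous on $\mathbb R^n\times U$. Smooth dependence on time can be included by making time a state variable.

Fix a reference pair $(\xi_*,\eta_*)$. Only trajectories near $\xi_*$ will occur, so we may assume that $f$ has compact support. Let $\Phi^\eta_{t,s}$ be the flow of the control $\eta$, and $\Phi^*_{t,s}$ the flow of $\eta_*$.

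**Variation maps.** Center the coordinates at $\xi_*(d)$, and put

$$h^\eta=\Phi^\eta_{d,c}\circ(\Phi^*_{d,c})^{-1}.$$

This is the flow map, from time $c$ to time $d$, of the vector field $(\Phi^*_{d,t})_*\big(f(\cdot,\eta(t))-f(\cdot,\eta_*(t))\big)$. Therefore

$$\sup_y|D^k(h^\eta-I)(y)|\le C_k\operatorname{meas}\{\eta\ne\eta_*\},\qquad k\ge0. \tag{2}$$

The map $h^\eta$ and its derivatives depend continuously on $\eta$ for convergence in measure. If $\eta_*$ is modified on several disjoint intervals, the resulting map is the composite, in time order, of the maps of the separate modifications.

**Definition 3.1.** Let $c<t<d$ and $0<\alpha\le1$. A vector $w$ belongs to $W_\alpha(t)$ if there is a family of controls $\{\eta_s\}_{0\le s\le\bar s}$, continuous in measure, such that

1. $\eta_s=\eta_*$ outside $[t-s^\alpha,t+s^\alpha]$;
2. the trajectory $\xi_s$ of $\eta_s$ starting at $\xi_*(c)$ satisfies $\xi_s(t+s^\alpha)=\xi_*(t+s^\alpha)+sw+o(s)$.

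We call such a family a ***variation of finite order*** at $t$, and put $W(t)=\bigcup_\alpha W_\alpha(t)$. ■

A continuous variation with duration $O(\tau)$ and displacement $\tau^kw+o(\tau^k)$ qualifies for every $\alpha<1/k$. There is no bound on the number of switchings, and no differentiability in $s$ is assumed.

Write $\hat w=D\Phi^*_{d,t}(\xi_*(t))w$, and let $\hat W_\alpha(t)$ and $\hat W(t)$ be the corresponding sets. Condition 2 says that $h^{\eta_s}(0)=s\hat w+o(s)$. These sets grow as $\alpha$ decreases.

**Recurrent vectors.** A vector $v$ is ***recurrent*** if, for some $\alpha$, every neighborhood of $v$ meets $\hat W_\alpha(t)$ for infinitely many $t$.

**Lemma 3.2.** *For all but countably many $t$, every vector of $\hat W(t)$ is recurrent.*

*Proof.* Suppose $v\in\hat W_{1/k}(t)$ is not recurrent. Then $v$ lies in a ball with rational center and radius that meets $\hat W_{1/k}(t')$ for only finitely many $t'$, one of which is $t$. There are countably many choices of $k$ and of the ball. ■

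**Lie brackets.** Write $f_u=f(\cdot,u)$. Let $\mathcal L_0$ be the span of the vector fields $\operatorname{ad}f_{u_1}\cdots\operatorname{ad}f_{u_k}(f_u-f_{u'})$, $k\ge0$. The next two lemmas are of a classical kind. The first is a formal version of Nagano's theorem [14].

**Lemma 3.3.** *If $w\in W(t)$, then $w=X(\xi_*(t))$ for some $X\in\mathcal L_0$.*

*Proof.* Let $\mathcal L$ be the Lie algebra generated by the fields $(1,f_u)$ on $\mathbb R\times\mathbb R^n$. Its members with zero first component form $\{0\}\times\mathcal L_0$. Put $q=(t,\xi_*(t))$. It suffices to show that a covector $p$ annihilating $\mathcal L(q)$ annihilates $(0,w)$.

Choose $X_1,\dots,X_k\in\mathcal L$ whose values at $q$ form a basis of $\mathcal L(q)$. Choose a smooth function $\varphi$ with $d\varphi(q)=p$ that vanishes, near $q$, on the submanifold of points $e^{z_kX_k}\circ\dots\circ e^{z_1X_1}(q)$. Then $X_1^{a_1}\cdots X_k^{a_k}\varphi(q)=0$ for all exponents.

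We claim that $Y_1\cdots Y_j\varphi(q)=0$ for all $Y_i\in\mathcal L$. If this holds for $j-1$, then the expression is symmetric in the $Y_i$. It vanishes when $Y_1(q)=0$, so it depends only on the values $Y_i(q)$. It is thus a combination of the ordered monomials above, and the claim follows by induction.

Starting at $q$, follow $\eta_*$ backward to time $t-s^\alpha$, then $\eta_s$ forward to time $t+s^\alpha$, then $\eta_*$ backward to time $t$. This curve has duration $4s^\alpha$ and ends at $q+(0,sw)+o(s)$. Iterate the fundamental theorem of calculus $j$ times along it. By the claim, the value of $\varphi$ at the endpoint is $O(s^{j\alpha})$. Taking $j\alpha>1$ gives $p\cdot(0,w)=0$. ■

**Lemma 3.4.** *Let $X\in\mathcal L_0$. There is a $p\in\mathbb N$ such that, for small $\kappa>0$, there are piecewise constant controls indexed by $\theta\in[-1,1]$, with a common duration $O(\kappa)$, whose flow maps satisfy, uniformly,*

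$$\partial_\theta\Psi_{\kappa,\theta}=\kappa^p\big(X+O(\kappa)\big).$$

*Proof.* For $X=f_u-f_{u'}$, take $e^{\kappa(1+\theta)f_u}\circ e^{\kappa(1-\theta)f_{u'}}$. Replacing $\theta$ by $b\kappa\theta$ multiplies $X$ by the real number $b$ and raises $p$ by one. We can therefore match exponents and obtain sums by concatenation, since all these maps are $I+O(\kappa)$ in $C^1$.

Finally, if $\Psi$ works for $X$, then $\Psi_{\kappa^2,\theta}\circ e^{\kappa f_u}\circ\Psi_{\kappa^2,-\theta}$ has $\theta$-derivative

$$\kappa^{2p}\big(X\circ e^{\kappa f_u}-De^{\kappa f_u}\,X+O(\kappa^2)\big)=\kappa^{2p+1}\big([f_u,X]+O(\kappa)\big).\qquad\blacksquare$$

## IV. Straightening variations

We now use finitely many variations to move the endpoint in recurrent directions at every small scale. The motion must work for all states near the reference one. In this section, $O$ and $o$ refer to $\rho\to0$ and are uniform in the parameters of the families considered.

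**Proposition 4.1.** *Let $v_1,\dots,v_m$ be recurrent, and let $\varepsilon>0$. For every sufficiently small $\alpha$, and then every sufficiently large $L$, there is a constant $C_0$ with the following property. Fix $\Lambda\ge1$ and put*

$$R=\rho^{1-\alpha/2},\qquad\delta=\rho^{\alpha/2},\qquad r_0=\Lambda\rho,\qquad r_l=\rho\,\delta^{(l-1)/2}\quad(1\le l\le L).$$

*For small $\rho$ there are controls $\eta_\mu$, indexed by the arrays $\mu=(\mu_{il})$ with $1\le i\le m$, $0\le l\le L$ and $0\le\mu_{il}\le r_l$, whose variation maps $H_\mu$ satisfy:*

*(a) $\eta_\mu=\eta_*$ outside a set of measure $o(1)$, and $|H_0(0)|\le C_0\rho$.*

*(b) Suppose $\mu'$ is obtained from $\mu$ by adding $s_i\ge0$ to $\mu_{il}$, for one level $l$ and $i=1,\dots,m$. Then, for $|y|\le R/2$,*

$$\Big|H_{\mu'}(y)-H_\mu(y)-\sum_is_iv_i\Big|\le2\varepsilon\sum_is_i+\omega_l,$$

*where $\omega_l=o(r_{l+1})$ for $l<L$, and $\omega_L=0$.*

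*Proof.* Write $\|g\|=\sup_{B_R}|g|$. Call a family of controls, or of their maps $h$, ***small*** if the controls differ from $\eta_*$ on a set of measure $O(\rho^\alpha)$ and $h(0)=O(\rho)$. By (2), $h-I$ then has Lipschitz constant $O(\delta^2)$ and is $O(\rho)$ on $B_{2R}$. A composite of boundedly many small maps is small.

A ***slider*** of level $l$ for $v$ is a small family $\{h_s\}_{0\le s\le r_l}$ such that

$$\|h_{s'}-h_s-(s'-s)v\|\le\varepsilon|s'-s|+\omega, \tag{3}$$

with $\omega=o(r_{l+1})$ if $l<L$, and $\omega=0$ if $l=L$. We will build one slider for each pair $(v_i,l)$, on pairwise disjoint time intervals.

*Step 1: choice of times.* For small $\alpha$, the set $T_i$ of times $t$ at which $\hat W_\alpha(t)$ contains a vector within $\varepsilon/2$ of $v_i$ is infinite. Reserve one time in each $T_i$, all distinct, and apply Lemmas 3.3 and 3.4 there. Take $L$ so large that $r_L\le\rho^p$ for the resulting exponents $p$.

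Choose $M\ge1$ with $R^{M+1}\le\delta r_L$, which is possible because all these quantities are powers of $\rho$. Let $\mathcal P$ be the space of polynomial maps $\mathbb R^n\to\mathbb R^n$ of degree at most $M$. Let $N=N(\dim\mathcal P)$ and $P=1+N+\dots+N^{L-1}$. None of these numbers depends on $\rho$ or $\Lambda$.

We need $P$ further times in each $T_i$, such that the $m$ groups have disjoint convex hulls that avoid the reserved times. To find them, list $mP$ points of each $T_i$ that lie in a single component of the complement of the reserved times. Choose the list whose $P$-th smallest point is least, and keep its first $P$ points. Delete the first $P$ points of every other list, and repeat with those lists.

From now on, $v$ is one of the $v_i$.

*Step 2: levels $0$ and $L$.* At a time of $T_i$, take a variation with $|\hat w-v|\le\varepsilon/2$. Since $\rho^\alpha R=o(\rho)$, estimate (2) gives

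$$\|h^{\eta_s}-I-s\hat w\|=o(\rho),\qquad0\le s\le\Lambda\rho. \tag{4}$$

This is a slider of level $0$, and it equals $I$ at $s=0$.

At the reserved time, insert the controls of Lemma 3.4 with $\kappa=\rho$. Their variation maps are small, and their $\theta$-derivative on $B_R$ is $\rho^p(\hat w+o(1))$. With the parameter $s=\rho^p\theta$, they form a slider of level $L$.

*Step 3: composition is almost addition.* For small maps $h_j,h'_j$, $1\le j\le N$, put $g_j=h_j'-h_j$. We claim that

$$\Big\|h'_N\circ\dots\circ h'_1-h_N\circ\dots\circ h_1-\sum_jg_j\Big\|=O(\delta)\Big(\sum_j\|g_j\|+R^{M+1}\Big). \tag{5}$$

Let $\mathsf Tg\in\mathcal P$ denote the Taylor polynomial of $g$ at $0$. By (2), on $B_{2R}$ the difference $g_j-\mathsf Tg_j$ is $O(R^{M+1})$ and its derivative is $O(R^M)$. Rescaling $B_R$ to $B_1$ and using the equivalence of norms on $\mathcal P$, we get

$$R\sup_{B_{2R}}|Dg_j|=O\big(\|g_j\|+R^{M+1}\big).$$

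Now replace the factors one at a time. For $y\in B_R$, the input of the $j$-th factor is $y+O(\rho)$. Since $\rho/R=\delta$, the output of that factor changes by $g_j(y)+O(\delta)(\|g_j\|+R^{M+1})$. The later factors alter this change by a relative amount $O(\delta^2)$. This proves (5).

*Step 4: the intermediate levels.* For $l\ge1$, a ***stroke*** of level $l$ is a small family of controls indexed by $\theta\in[0,1]$, continuous in measure, whose maps satisfy

$$\|h_\theta-h_0\|=O(r_l),\qquad\|h_1-h_0-r_lv\|\le\big(\varepsilon/2+o(1)\big)r_l.$$

By (4), a single time of $T_i$ gives a stroke of level $1$, namely $\eta_{\theta\rho}$.

Let $h_{j,\theta}$, $1\le j\le N$, be strokes of a level $l<L$ on successive disjoint intervals. Apply Theorem 2.1 in $(\mathcal P,\|\cdot\|)$ to the paths $\gamma_j(\theta)=\mathsf Th_{j,\theta}$, with tolerance $\delta r_l$. Let $\bar h_\theta$ be the composite of the maps $h_{j,t_j(\theta)}$. By (5) and the choice of $M$,

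$$\big\|\bar h_\theta-\bar h_0-\lambda(\theta)\big(h_{j_0,1}-h_{j_0,0}\big)\big\|=O(\delta r_l).$$

Note that $\delta r_l=\delta^{1/2}r_{l+1}=o(r_{l+1})$. The estimate can be used in two ways.

- For each $s\in[0,r_l]$, select a $\theta$ with $\lambda(\theta)=s/r_l$. This gives a slider of level $l$.
- Stop at the first $\theta$ with $\lambda(\theta)=\delta^{1/2}$, and reparametrize. This gives a stroke of level $l+1$.

By induction, $N^l$ consecutive times of the $i$-th group give a slider of level $l$, for $1\le l<L$. So the $P$ times suffice, and for small $\rho$ all the sliders occupy disjoint intervals.

*Step 5: assembly.* Let $\eta_\mu$ use the slider for $(v_i,l)$ with parameter $\mu_{il}$. At $\mu=0$ the sliders of level $0$ are the identity, and the others do not depend on $\Lambda$. This gives (a).

For (b), change one parameter at a time. The input of the slider concerned lies in $B_R$, so (3) applies. The later maps alter the resulting change by a relative amount $o(1)$. ■

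## V. An open mapping theorem

Consider finitely many smooth systems, each with a reference pair. Let $V$ be a Euclidean product space that has one factor $\mathbb R^n$ for each system, and possibly other factors. For a tuple $\eta$ of controls, let $H^\eta:V\to V$ act by the variation maps on the factors belonging to the systems, and by the identity on the others. We regard the recurrent vectors of each system as members of $V$.

Let $Z$ be a complete metric space and $z_*\in Z$. Let $\Theta,\phi:Z\to V$ be Lipschitz maps that vanish at $z_*$. Put

$$\mathcal E(z,\eta)=\Theta(z)-(H^\eta-I)(\phi(z)).$$

A unit covector $\pi$ on $V$ is ***critical*** if there are $z_k\to z_*$, $\varepsilon_k\to0$ and $y_k\ne\Theta(z_k)$ such that

$$z_k\ \text{minimizes}\ \ |\Theta(z)-y_k|+\varepsilon_kd(z,z_k),\qquad\frac{\Theta(z_k)-y_k}{|\Theta(z_k)-y_k|}\to\pi. \tag{6}$$

By a diagonal argument, the critical covectors form a compact set.

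**Theorem 5.1.** *Suppose that no critical covector is nonpositive on all recurrent vectors. Then $\mathcal E(z,\eta)=q$ has a solution for every small $q\in V$. The solutions can be chosen so that $z\to z_*$ and $\operatorname{meas}\{\eta\ne\eta_*\}\to0$ as $q\to0$.*

*Proof.* By compactness, there are recurrent vectors $v_1,\dots,v_m$ such that every critical covector is positive on one of them.

*Step 1: the linearized equation.* This step is the usual Ekeland argument. We claim that there is an $A\ge1$ such that, whenever $d(z,z_*)\le1/A$ and $|e|\le1/A^2$, there are $z'\in Z$ and $s\in\mathbb R^m_+$ with

$$\Theta(z')-\sum_is_iv_i=\Theta(z)+e,\qquad d(z,z')+\sum_is_i\le A|e|. \tag{7}$$

Otherwise there is a counterexample $(z_k^0,e_k)$ for each $A=k$. Apply Ekeland's principle with constant $1/k$, starting from $(z^0_k,0)$, to the function

$$\Big|\Theta(z)-\sum_is_iv_i-\Theta(z_k^0)-e_k\Big|\qquad\text{on }Z\times\mathbb R^m_+.$$

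We obtain a point $(z_k,s^k)$ within distance $k|e_k|\le1/k$ of $(z_k^0,0)$. The function does not vanish there, since (7) has no solution. Put $y_k=\Theta(z_k^0)+e_k+\sum_is_i^kv_i$.

Freezing $s$ gives the minimality in (6), with $\varepsilon_k=1/k$. Increasing $s_i$ shows that the unit covector $\pi_k$ in (6) satisfies $\pi_k\cdot v_i\le1/k$. A limit point of the $\pi_k$ is then critical and nonpositive on every $v_i$, which is impossible.

*Step 2: iteration through the levels.* We run a Lyusternik–Graves iteration. Apply Proposition 4.1 to each system, with $\varepsilon=1/(16A)$ and common values of $\alpha$ and $L$. Summing the constants gives (a) and (b) for the product maps $H_\mu$. Take $\rho=|q|>0$ and $\Lambda=2A(C_0+1)$.

The residual of a pair $(z,\mu)$ is $e=q-\mathcal E(z,\eta_\mu)$. At $(z_*,0)$ it satisfies $|e|\le r_0/(2A)$.

A *step at level $l$* takes $z'$ and $s$ from (7), replaces $z$ by $z'$, and adds $s_i$ to $\mu_{il}$. The new residual is

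$$e'=\Big[H_{\mu'}(\phi(z'))-H_\mu(\phi(z'))-\sum_is_iv_i\Big]+\Big[(H_\mu-I)(\phi(z'))-(H_\mu-I)(\phi(z))\Big].$$

By (b) and (2), for small $\rho$,

$$|e'|\le2\varepsilon A|e|+\omega_l+o(1)|e|\le\tfrac14|e|+\omega_l.$$

We enter level $l$ with $|e|\le r_l/(2A)$. If $l<L$, we make steps at that level as long as $|e|>r_{l+1}/(2A)$. Since $\omega_l=o(r_{l+1})$, each step at least halves the residual. At level $L$ we continue indefinitely, and the residual is again halved because $\omega_L=0$.

The increments at level $l$ add up to at most $2A\cdot r_l/(2A)=r_l$, so the parameters stay in their ranges. Likewise $d(z,z_*)\le r_0$ throughout. Hence $|\phi(z)|=O(\rho)\le R/2$, and every use of (7) and (b) is legitimate.

The points $z$ and the parameters of level $L$ converge. By (b), $H_\mu$ is continuous in those parameters. The limit therefore has residual zero. ■

## VI. A nonsmooth high-order maximum principle

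Let $a=a_0<a_1<\dots<a_K=b$. Each interval $I_j=[a_{j-1},a_j]$ carries a law of one of three types:

- **(S)** a smooth system $\dot\xi=f_j(\xi,\eta)$, $\eta\in U_j$;
- **(L)** a Lipschitz inclusion $\dot\xi\in F_j(t,\xi)$;
- **(R)** a relation $(\xi(a_{j-1}),\xi(a_j))\in\mathcal R_j$, where $\mathcal R_j\subseteq\mathbb R^n\times\mathbb R^n$ is closed.

Type (R) plays the part of the abstract flow maps of [1]. A ***trajectory*** is a function that obeys these laws. It is defined at the times $a_j$ and on the intervals of types (S) and (L), where it is absolutely continuous. Two trajectories are close if their values at the $a_j$ are close and their derivatives are close in $L^1$.

The cost is $\ell(\xi(a),\xi(b))$, where $\ell:\mathbb R^{2n}\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous.

**Theorem 6.1.** *Let $\xi_*$ be a local minimizer with finite cost $\ell_*$, and let $\eta_*$ be a control that generates it on the intervals of type (S). Then there are a number $\pi^0\ge0$ and a covector function $\pi$, not both zero, with the following properties. The function $\pi$ is defined at the same times as $\xi_*$, and is absolutely continuous on the intervals of types (S) and (L). Moreover:*

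*(a) $(\pi(a),-\pi(b),-\pi^0)\in N_{\operatorname{epi}\ell}(\xi_*(a),\xi_*(b),\ell_*)$.*

*(b) On each interval of type (R), $(-\pi(a_{j-1}),\pi(a_j))\in N_{\mathcal R_j}(\xi_*(a_{j-1}),\xi_*(a_j))$.*

*(c) On each interval of type (L), conditions (1) hold along $\xi_*$.*

*(d) On each interval of type (S), the equation $\dot\pi=-\pi\,D_xf_j(\xi_*,\eta_*)$ and the Hamiltonian maximization condition hold almost everywhere, and*

$$\pi(t)\cdot w\le0\qquad\text{for all }w\in W(t) \tag{8}$$

*at every interior time $t$ outside a countable set. That set depends only on the system and the reference pair.*

*Proof.* Let $Z$ be the set of tuples consisting of a point $(x^-,x^+,r)\in\operatorname{epi}\ell$ and one datum for each $j$. The datum is an initial point for type (S), a trajectory on $I_j$ for type (L), and a member of $\mathcal R_j$ for type (R). Measure the distance between two trajectories by the distance between their initial points plus the $L^1$ distance between their derivatives. With the sum metric, $Z$ is complete. Let $z_*$ be the tuple given by $\xi_*$ and $\ell_*$.

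The $j$-th datum has a starting point $\sigma_j$ and an endpoint $\tau_j$. For type (S), $\tau_j$ is the image of $\sigma_j$ under the reference flow. Put $\tau_0=x^-$ and $\sigma_{K+1}=x^+$, and define

$$\Theta(z)=(\sigma_1-\tau_0,\ \dots,\ \sigma_{K+1}-\tau_K,\ r-\ell_*).$$

Number the vector components from $0$ to $K$. Let the $j$-th component of $\phi(z)$ be $\tau_j-\xi_*(a_j)$ when $I_j$ is of type (S), and let all other components be zero. Then $\mathcal E(z,\eta)$ lists the mismatches at the junctions when the smooth arcs are driven by $\eta$, followed by $r-\ell_*$.

A solution of $\mathcal E(z,\eta)=(0,\dots,0,-\rho)$ as in Theorem 5.1 would be a trajectory near $\xi_*$ with cost at most $\ell_*-\rho$. So there is a critical covector $(\pi_0,\dots,\pi_K,\pi^0)$ that is nonpositive on all recurrent vectors. Put $\pi(a_j)=\pi_j$.

In (6), the function $|\cdot-y_k|$ is smooth near $\Theta(z_k)$, and its gradient there converges to this covector. We vary one component of $z$ at a time.

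Varying the point of $\operatorname{epi}\ell$, or of $\mathcal R_j$, and letting $k\to\infty$ gives (a) and (b). Condition (a) forces $\pi^0\ge0$.

For type (S), varying $\sigma_j$ gives $\pi_{j-1}=\pi_jD\Phi^*_{a_j,a_{j-1}}(\xi_*(a_{j-1}))$. So $\pi(t)=\pi_jD\Phi^*_{a_j,t}(\xi_*(t))$ solves the adjoint equation and has the right endpoint values. Since $\pi(t)\cdot w=\pi_j\cdot\hat w$, Lemma 3.2 gives (8). At a Lebesgue point of $f_j(\xi_*,\eta_*)$, ordinary needle variations show that $f_j(\xi_*(t),u)-f_j(\xi_*(t),\eta_*(t))\in W_1(t)$ for every $u\in U_j$. Thus (8) includes the maximization condition.

For type (L), the component $\xi_k$ of $z_k$ minimizes a locally Lipschitz endpoint cost plus $\varepsilon_k\int|\dot\xi-\dot\xi_k|$. Make the integral a new state variable and apply the result quoted in Section I. The adjoint component of the new variable is identically $-1$. The sum rule removes the term $\varepsilon_k|v-\dot\xi_k(t)|$ from the normal cone, at the price of an error of size $\varepsilon_k$. We obtain arcs $p_k$, with endpoint values tending to $\pi_{j-1}$ and $\pi_j$, such that almost everywhere

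$$\dot p_k\in\operatorname{co}\{\zeta:(\zeta,p_k+e)\in N_{\operatorname{Gr}F_j(t,\cdot)}(\xi_k,\dot\xi_k)\ \text{for some }|e|\le\varepsilon_k\},$$

$$p_k\cdot(v-\dot\xi_k)\le\varepsilon_k|v-\dot\xi_k|\qquad\text{for all }v\in F_j(t,\xi_k).$$

In particular $|\dot p_k|\le\beta(t)(|p_k|+\varepsilon_k)$. Along a subsequence, $p_k$ converges uniformly to an arc $\pi$, the derivatives converge weakly in $L^1$, and $\dot\xi_k\to\dot\xi_*$ almost everywhere.

For almost every $t$, the sets in braces are uniformly bounded, and the limiting normal cone has a closed graph. So the distance from $\dot p_k(t)$ to the compact convex set in (1) tends to zero. Mazur's lemma gives the inclusion in (1). The maximum condition passes to the limit because $F_j(t,\cdot)$ is Lipschitz. ■

Suppose $\ell$ equals a locally Lipschitz function $g$ on a closed set $C$, and $+\infty$ elsewhere. Then (a) implies the familiar condition

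$$(\pi(a),-\pi(b))\in\pi^0\partial g(\xi_*(a),\xi_*(b))+N_C(\xi_*(a),\xi_*(b)).$$

The variations that yield the Goh and generalized Legendre–Clebsch conditions have finite order. Those conditions are therefore included in (8), outside the exceptional set, wherever the variations are available.

## VII. Exceptional times

If transversality is expressed by a Boltyanskii cone, the inequalities of finitely many variations at distinct times can always be imposed together [1], [5]. With Clarke's cone this fails already for two variations. The idea of a target that dodges a steep surface comes from Bressan's example [3]. Here the surface is produced by needle variations of a smooth system.

**Theorem 7.1.** *There is a smooth system on $[0,3]$, polynomial in the state and with a box as control set, together with a fixed initial state, a linear terminal cost $g$, a closed target $S$, a local minimizer $\xi_*$, and vectors $w_1\in W(1)$, $w_2\in W(2)$, such that the following holds. If $\pi^0\ge0$, $\pi$ solves the adjoint equation, and*

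$$-\pi(3)\in\pi^0\nabla g+\overline{\operatorname{co}}\,N_S(\xi_*(3)),\qquad\pi(1)\cdot w_1\le0,\qquad\pi(2)\cdot w_2\le0,$$

*then $\pi^0=0$ and $\pi=0$.*

*Proof. The system.* For $c>0$, define maps into $\mathbb R\times\mathbb C$ by

$$\Gamma(c)=\big(c^{20},\,c^{21}e^{i/c^2}\big),\qquad G(c)=c^{-15}\Gamma'(c)=\big(20c^4,\,(21c^5-2ic^3)e^{i/c^2}\big).$$

Let both vanish for $c\le0$. Then $G$ is Lipschitz on bounded sets.

The state consists of the clock $t$ and, for $j=1,2$, of $c_j,x_j,z_j\in\mathbb R$ and $y_j\in\mathbb C$. All start at zero. The controls are $m_j\in[0,1]$ and $\sigma_j,\theta_j\in[-2,2]$. With $\theta^+=\max(\theta,0)$, the equations are

$$\dot c_j=m_j(j-t),\qquad(\dot x_j,\dot y_j)=m_j\theta_j^+c_j^{15}G(\sigma_j),\qquad\dot z_j=(\sigma_j-c_j)^2+(\theta_j-j+t)^2 .$$

The reference control is $m_j=\sigma_j=0$, $\theta_j=j-t$. It keeps every variable except the clock at zero. The target will leave the clock free, so we omit the clock from the notation. Put $X=x_1+x_2$ and $g=-X$.

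*The variations.* On $[j-\tau,j+\tau]$, use $m_j=1$, $\sigma_j=c_j$ and $\theta_j=j-t$. At the end of this interval $c_j=z_j=0$ and $(x_j,y_j)=\Gamma(\tau^2/2)$. With $s=(\tau^2/2)^{20}$, this shows that the unit vector $w_j$ along the $x_j$-axis belongs to $W_{1/41}(j)$.

*An estimate for all trajectories.* The function $c_j$ increases to the value $\epsilon_j=c_j(j)\in[0,2]$ and then decreases, staying in $[-2,2]$. Also

$$\int_0^3m_j(j-t)^+c_j^{15}G(c_j)\,dt=\int_0^j\Gamma'(c_j)\dot c_j\,dt=\Gamma(\epsilon_j).$$

Compare this with the equation for $(x_j,y_j)$ and use the Cauchy–Schwarz inequality. The terminal values then satisfy

$$|(x_j,y_j)-\Gamma(\epsilon_j)|\le C\big(\epsilon_j+|c_j|\big)^{15}z_j^{1/2}. \tag{9}$$

*The target.* Let $Q$ be the polyhedral cone defined by

$$x_1\le2x_2,\qquad x_2\le2x_1,\qquad|c_j|\le X,\qquad|z_j|\le X.$$

On $Q\cap\{X>0\}$, put $r=X^{1/20}$, $r_j=x_j^{1/20}$ and $\zeta_j=y_jr_j^{-21}e^{-i/r_j^2}$. Where both $|\zeta_j-1|<\frac12$, let $\lambda_j=\log\zeta_j$ and

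$$h_\pm=\pm\Big((r_1/r)^{22}\operatorname{Im}\lambda_1-(r_2/r)^{22}\operatorname{Im}\lambda_2\Big)+r\Big(|\lambda_1|+|\lambda_2|-\tfrac14\Big).$$

Let $\Omega$ be the relatively open subset of $Q$ on which $h_+$ and $h_-$ are defined and negative. The target is the closed set $S=Q\setminus\Omega$, which contains $0$.

*Optimality.* Suppose a trajectory ends in $Q$ with $X>0$ small. Since $X\le3x_j$, estimate (9) gives

$$X\le C\epsilon_j^{20}+C(\epsilon_j+X)^{15}X^{1/2},$$

and hence $X\le C\epsilon_j^{20}$. The right side of (9) is therefore $O(\epsilon_j^{25})$. It is also $O(X^{1/2})$, so $\epsilon_j\to0$ as $X\to0$.

Consequently $r_j=\epsilon_j(1+O(\epsilon_j^5))$, the numbers $\epsilon_j$ are comparable to $r$, and $\zeta_j=1+O(r^3)$. Thus $h_\pm=-r/4+O(r^3)<0$, and the endpoint lies in $\Omega$. So every feasible trajectory near the reference has $X=0$, and the reference is a local minimizer.

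*The normal cone.* Let $Q^\circ$ be the polar cone of $Q$, and put $\nu=dx_1-dx_2$. We claim that

$$N_S(0)\subseteq Q^\circ+\mathbb R\nu. \tag{10}$$

The vector $v=w_1+w_2$ is interior to $Q$. So there is a $\gamma>0$ with $n\cdot v\le-\gamma|n|$ for all $n\in Q^\circ$.

At points of $S$ outside $\overline\Omega$, the set $S$ coincides locally with $Q$, so its regular normals lie in $Q^\circ$. The same is true of the regular normals at $0$: since $|y_j|=O(X^{21/20})$ on $\Omega$, the tangent cone to $S$ at $0$ is $Q$.

At every other point of $S\cap\overline\Omega$ we have $X>0$ and $|\lambda_j|\le\frac14$. The functions $h_\pm$ are Lipschitz nearby, and one of them, say $h$, is nonnegative at the point. Now $\partial_{x_j}\operatorname{Im}\lambda_j=\frac1{10}r_j^{-22}$, while all other first derivatives of $\lambda_j$ are $O(r^{-21})$. It follows that every Clarke subgradient of $h$ has the form

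$$\tfrac1{10}r^{-22}\big(\pm\nu+O(r)\big).$$

A multiple $n_h$ of such a subgradient satisfies $|n_h\cdot v|\le Cr|n_h|$. For small $r$ and all $n_Q\in Q^\circ$, we therefore have

$$|n_Q|+|n_h|\le C|n_Q+n_h|.$$

This provides the qualification condition for the normal cone rule for $Q\cap\{h\ge0\}$. A regular normal to $S$ is a regular normal to this subset, so it has the form $n_Q+n_h$. Letting $r\to0$ proves (10). The right side of (10) is closed and convex, so it contains the Clarke normal cone too.

*The multipliers.* By (10), $\pi(3)=\pi^0dX-n_Q-\beta\nu$ with $n_Q\in Q^\circ$ and $\beta\in\mathbb R$. The dynamics does not depend on $x_j$, so $\pi(j)\cdot w_j=\pi(3)\cdot w_j$. Adding the two assumed inequalities gives $2\pi^0+\gamma|n_Q|\le0$. Hence $\pi^0=0$ and $n_Q=0$. The two inequalities now read $-\beta\le0$ and $\beta\le0$. Thus $\pi(3)=0$, and so $\pi=0$. ■

## VIII. Concluding remarks

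The proof of Theorem 6.1 gives (8) whenever $\hat w$ is recurrent. An exceptional time must therefore carry a variation that cannot be approximated by variations of bounded order at infinitely many other times. If the reference state and control are constant on an interval of type (S), every variation can be shifted in time, and that interval has no exceptional times.

Finite order and smoothness were used in two places. They place the variational vector in $\mathcal L_0(\xi_*(t))$, which supplies the exact slider of level $L$. They also allow that level to be reached in finitely many steps, within a finite-dimensional space of Taylor polynomials. We do not know whether (8) survives for variations that have no finite order, or for variations made where the dynamics is only $C^1$. Nor do we know whether there are problems in which every multiplier violates (8) at infinitely many times.
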